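\documentclass[letterpaper,11pt,leqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Friction in the inertial multiobjective dynamic]
{Multiobjective optimization: how much friction the inertial gradient dynamic needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study the inertial multi-objective gradient system of Attouch and Garrigos, with mass $m$ and friction $\gamma$, for convex objectives having $L$-Lipschitz gradients. Its bounded trajectories were known to converge weakly when $\gamma>\sqrt{mL}$. We prove that, as soon as $\gamma\ge\frac35\sqrt{mL}$, every trajectory either tends to infinity or converges weakly to a weak Pareto point, with a criticality residual in $o(1/t)$. The constant $\frac35$ cannot be replaced by $\frac12$, for which we construct a periodic trajectory.

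\section{Introduction}

This paper is about the amount of friction needed to stabilize an inertial dynamic for multi-objective optimization. Let $\H$ be a real Hilbert space, and let $f_1,\dots,f_q:\H\to\R$ be convex and of class $C^1$. Attouch and Garrigos \cite{AG} introduced the Inertial Multi-Objective Gradient system
\begin{equation*}
{\rm (IMOG)}\qquad m\ddot u(t)+\gamma\dot u(t)=s(u(t)),
\end{equation*}
where $m,\gamma>0$, and $-s(x)$ is the point of $\co\{\nabla f_1(x),\dots,\nabla f_q(x)\}$ closest to the origin. Their main result \cite[Theorem 4.7]{AG}, stated for gradients which are Lipschitz on bounded sets, is that a bounded trajectory converges weakly to a weak Pareto point if
\begin{equation*}
{\rm (HP)}\qquad \gamma^2>mL_i\quad\text{for all } i,
\end{equation*}
$L_i$ being the Lipschitz constant of $\nabla f_i$ on the trajectory. For objectives with $L$-Lipschitz gradients, the resulting guarantee is $\gamma>\sqrt{mL}$. Two lines of work are relevant to this condition.

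\smallskip

a) For $q=1$, (IMOG) is the heavy ball with friction, and Alvarez \cite{Al} proved convergence for every $\gamma>0$, provided a minimizer exists. If the gradient is replaced by a $\frac1L$-cocoercive operator, Attouch and Maing\'e \cite{AM} showed that the condition $\gamma>\sqrt{mL}$ is sufficient and sharp. In general the field $-s$ is neither a gradient nor monotone, so these results do not tell what to expect for (IMOG).

\smallskip

b) Later works avoid (HP) by changing the equation. Sonntag and Peitz \cite{SP1} project $-m\ddot u(t)$, instead of the origin, onto the convex hull of the gradients. The system becomes implicit in the acceleration, and its bounded trajectories converge for every $\gamma>0$. Accelerated and regularized versions are studied in \cite{SP2,BS,LTY}, and a system with Hessian-driven damping in \cite{JL}. For (IMOG) itself we know of no progress since \cite{AG}. The recent comparison \cite[Table 1]{JL} still lists it with the condition $\gamma>\sqrt{mL}$, with an a priori bound on the trajectory, and without any rate.

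\smallskip

We obtain the following results for (IMOG), with convex objectives having $L$-Lipschitz gradients.
\begin{itemize}
\item If $\gamma\ge\frac35\sqrt{mL}$, then for every $q$ and every $\H$, a trajectory which does not tend to infinity converges weakly to a weak Pareto point, and $\|s(u(t))\|=o(1/t)$. If $\max_if_i$ is coercive, this applies to all trajectories (Theorem \ref{T:main}).
\item If $\gamma\le\frac12\sqrt{mL}$, there are coercive problems in the plane having a nonconstant periodic trajectory (Theorem \ref{T:periodic}). Some lower bound on $\gamma$ is needed even for two strongly convex objectives (Example \ref{Ex:two}).
\end{itemize}
So the critical value of $\gamma/\sqrt{mL}$, previously known only to lie in $[0,1]$, lies in $[\frac12,\frac35]$. We do not determine it exactly.

When (HP) fails, the estimate of \cite{AG} no longer provides a decreasing energy for each objective. We follow instead, from each time $\tau$ onwards, the convex combination of the objectives which is active at $\tau$, and we average over $\tau$. The resulting inequality is read in the frequency domain, in the spirit of the multipliers of Zames and Falb \cite{ZF} (see \cite{LRP} for their use in optimization).

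Section 2 fixes the setting. Section 3 contains the periodic trajectories. Section 4, which is independent of Section 3, contains the estimates and the convergence theorem. One explicit computation is postponed to the Appendix.

\section{Pareto optimality and smoothness of the objectives}

A point $x\in\H$ is a \textit{weak Pareto point} if no $y$ satisfies $f_i(y)<f_i(x)$ for all $i$. Equivalently, $x$ is a zero of the nonnegative merit function (see \cite{TFY})
\[
\mathcal M(x):=\sup_{y\in\H}\ \min_{1\le i\le q}\ \big(f_i(x)-f_i(y)\big).
\]
Let $\F$ be the set of convex combinations of $f_1,\dots,f_q$. By the characterization of the projection onto a convex set, $p=-s(x)$ if and only if
\begin{equation}\label{E:proj}
p=\nabla f(x)\ \text{ for some } f\in\F,\qquad\text{and}\qquad \langle\nabla f(x),p\rangle\ge\|p\|^2\ \text{ for all } f\in\F.
\end{equation}
It is enough to check the inequality for $f_1,\dots,f_q$.

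Write $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0$. Given $L>0$, we say that the objectives are \textit{$L$-smooth on} a set $A\subset\H$ if each $f\in\{f_1,\dots,f_q\}$ satisfies
\begin{equation}\label{E:smooth}
\|\nabla f(x)-\nabla f(y)\|^2\le 2L\,D_f(x,y)\qquad\text{for all } x,y\in A.
\end{equation}
The following facts are classical.

\begin{lemma}\label{L:smooth}
(i) If the gradients $\nabla f_i$ are $L$-Lipschitz on $\H$, the objectives are $L$-smooth on $\H$. If they are $L$-Lipschitz on a closed ball of radius $3R$, the objectives are $L$-smooth on the concentric ball of radius $R$.

(ii) If the objectives are $L$-smooth on $A$, then \eqref{E:smooth} holds for all $f\in\F$, and the maps $\nabla f$ ($f\in\F$) and $\|s(\cdot)\|$ are $L$-Lipschitz on $A$.
\end{lemma}

\begin{proof}
(i) Let $P=\nabla f_i(x)-\nabla f_i(y)$ and $x'=x-P/L$. Since $\|x'-x\|\le\|x-y\|$, in both cases $\nabla f_i$ is $L$-Lipschitz on $[x,x']$. Hence $0\le D_{f_i}(x',y)\le D_{f_i}(x,y)-\frac1{2L}\|P\|^2$.

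(ii) The left side of \eqref{E:smooth} is convex in $f$ and the right side is linear. Adding \eqref{E:smooth} for $(x,y)$ and $(y,x)$ shows that $\nabla f$ is $L$-Lipschitz. Finally, $\|s(x)\|=\min_{f\in\F}\|\nabla f(x)\|$.
\end{proof}

A \textit{trajectory} is a solution $u:[0,+\infty[\,\to\H$ of (IMOG) of class $C^2$. Trajectories exist for all initial data when $\dim\H<+\infty$ and the gradients are Lipschitz \cite[Theorem 3.5]{AG}. We never use uniqueness.

\begin{remark}\label{R:scaling}
A curve $u$ is a trajectory if and only if $t\mapsto u(mt/\gamma)$ is a trajectory of the system with unit mass, unit friction and objectives $\frac m{\gamma^2}f_i$. In the proofs we can therefore take $m=\gamma=1$, replacing $L$ by $mL/\gamma^2$.
\end{remark}

\section{Existence of periodic trajectories for (IMOG)}

\subsection{Circular trajectories}

\begin{theorem}\label{T:periodic}
Suppose that $\gamma\le\frac12\sqrt{mL}$. There are finitely many convex coercive functions on $\R^2$, with $L$-Lipschitz gradients, for which a uniform rotation on the unit circle is a trajectory of {\rm(IMOG)}.
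\end{theorem}

By Remark \ref{R:scaling}, we may take $m=\gamma=1$ and $L=4$. Identify $\R^2$ with $\mathbb C$, with imaginary unit $\ii$. For $\omega>0$, the curve $u(t)=e^{\ii\omega t}$ satisfies $-\ddot u(t)-\dot u(t)=\Gamma(\omega t)$, where
\[
\Gamma(\theta):=(\omega^2-\ii\omega)e^{\ii\theta}.
\]
By symmetry, it is enough to construct one objective.

\begin{lemma}\label{L:rotate}
Let $\delta=2\pi/q$, and let $f:\mathbb C\to\R$ be convex and $C^1$. Suppose that
\begin{enumerate}
\item[(a)] $\nabla f(e^{\ii\theta})=\Gamma(\theta)$ for $\theta\in[0,\delta]$;
\item[(b)] $\langle\nabla f(e^{\ii\theta}),\Gamma(\theta)\rangle\ge|\Gamma(\theta)|^2$ for all $\theta$.
\end{enumerate}
Then $e^{\ii\omega t}$ is a trajectory for the objectives $f_j(x)=f(e^{-\ii j\delta}x)$, $j=1,\dots,q$.
\end{lemma}

\begin{proof}
Each $f_j$ satisfies (b), and satisfies (a) on $[j\delta,(j+1)\delta]$. These arcs cover the circle, so \eqref{E:proj} gives $-s(e^{\ii\theta})=\Gamma(\theta)$ for all $\theta$.
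\end{proof}

We build $f$ from the distance to a convex set. This device was used by Goujaud, Taylor and Dieuleveut \cite{GTD} to produce cycles of the discrete heavy ball method with one objective.

\begin{proof}[Proof of Theorem \ref{T:periodic}]
Take $\omega=\frac45$ and $\beta=\arctan\omega$. Then $\Gamma=kv$, where
\[
v(\theta)=-\ii e^{\ii(\theta+\beta)},\qquad k=\frac{6.56}{\sqrt{41}},\qquad \sin\beta=\frac4{\sqrt{41}},\qquad\cos\beta=\frac5{\sqrt{41}}.
\]
The construction depends on a small parameter $\delta\ge0$. The value $\delta=0$ serves as a limit case.

\smallskip
\textit{Step 1: a convex set.} For $\theta\in[0,\pi]$, define
\begin{gather*}
\xi(\theta)=\frac{\theta+\min\{\theta,\delta\}}4,\qquad \alpha(\theta)=\theta+\beta-\xi(\theta),\qquad n(\theta)=e^{\ii\alpha(\theta)},\\
d(\theta)=\int_0^\theta\sin(\beta-\xi(\sigma))\,d\sigma,\qquad c(\theta)=e^{\ii\theta}-d(\theta)n(\theta),
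\end{gather*}
and let $K=\co\,c([0,\pi])$. For $\delta=0$, $d=4(\cos(\beta-\xi)-\cos\beta)$ satisfies $0<d<0.9$ on $]0,\pi]$. This persists for small $\delta$, since $d$ is concave, vanishes at $0$, and converges uniformly as $\delta\to0$. Also $\cos(\beta-\xi)\ge\cos\beta>0.78$, and $\alpha'\in\{\frac12,\frac34\}$. A direct computation gives
\[
|c|^2=1-d\,\big(2\cos(\beta-\xi)-d\big),\qquad c'=\ell\,\ii n,\quad\text{where }\ \ell:=\cos(\beta-\xi)-d\,\alpha'>0.
\]
Thus $c(0)=1$ and $|c|<1$ on $]0,\pi]$. Since $\alpha$ is increasing, with total variation less than $\pi$,
\[
\langle c(\theta')-c(\theta),n(\theta)\rangle=-\int_\theta^{\theta'}\ell(\sigma)\sin\big(\alpha(\sigma)-\alpha(\theta)\big)\,d\sigma<0\qquad\text{for }\theta'\ne\theta.
\]
So $c$ is a strictly convex arc with outer normal $n$, and $K$ is bounded by this arc and the chord $[1,c(\pi)]$. For $\theta\in[0,\pi]$, the projection of $e^{\ii\theta}$ onto $K$ is $c(\theta)$. For $\theta\in[\pi,2\pi]$, it lies on the chord. Indeed, the points which project onto $c(\sigma)$, $0<\sigma<\pi$, form the half-line $c(\sigma)+\R_+n(\sigma)$, and this half-line meets the unit circle only at $e^{\ii\sigma}$.

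\smallskip
\textit{Step 2: the function.} Define $\chi$ on $[0,d(\delta)]$ by $\chi(d(\theta))=2k\sin(\theta/2)$ for $\theta\in[0,\delta]$, and extend it continuously to $\R_+$ with slope $4$. On $[0,d(\delta)]$ its slope is $k\cos(\theta/2)/\sin(\beta-\theta/2)$, which is close to $k/\sin\beta=1.64$. So all the slopes of $\chi$ lie in $[1,4]$, and $|\chi(r)-4r|\le3\delta$. Let $\Psi(r)=\int_0^r\chi$, and
\[
f(x)=\langle\Gamma(0),x\rangle+\Psi(\dist(x,K))=\langle\Gamma(0),x\rangle+\min_{y\in K}\Psi(|x-y|).
\]
Both $\Psi(|\cdot|)$ and $2|\cdot|^2-\Psi(|\cdot|)$ are convex, being convex nondecreasing functions of the norm. Hence $f$ is convex, and so is $2|\cdot|^2-f$, as a supremum of convex functions. It follows that $f$ has a $4$-Lipschitz gradient. It is coercive because $K$ is bounded. If $y$ is the projection of $x\notin K$, then
\[
\nabla f(x)=\Gamma(0)+\chi(|x-y|)\frac{x-y}{|x-y|},
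\]
while $\nabla f=\Gamma(0)$ on $K$. For $\theta\in[0,\delta]$ we get
\[
\nabla f(e^{\ii\theta})=\Gamma(0)+2k\sin(\theta/2)e^{\ii(\beta+\theta/2)}=\Gamma(\theta),
\]
which is (a). Condition (b) reads $S_\delta\ge0$, where
\[
S_\delta(\theta):=\langle\nabla f(e^{\ii\theta})-\Gamma(0),v(\theta)\rangle-k(1-\cos\theta).
\]
By Step 1 and the identity $\langle n,v\rangle=\sin\xi$,
\begin{align}
S_\delta(\theta)&=\chi(d(\theta))\sin\xi(\theta)-k(1-\cos\theta)&&\text{on }[0,\pi],\label{E:S1}\\
S_\delta(\theta)&=\kappa\,\langle e^{\ii\theta}-y,v(\theta)\rangle-k(1-\cos\theta)&&\text{on }[\pi,2\pi].\label{E:S2}
\end{align}
Here $y\in[1,c(\pi)]$ and $\kappa\in[1,4]$ depend on $\theta$, and $\kappa=4$ if $\delta=0$. The right side of \eqref{E:S2} is affine in $y$, so to bound it from below we only have to consider $y=1$ and $y=c(\pi)$. We will use
\begin{equation}\label{E:S3}
\langle e^{\ii\theta},v(\theta)\rangle=\sin\beta,\qquad \langle e^{\ii\theta}-1,v(\theta)\rangle=\sin\beta\,(1-\cos\theta)-\cos\beta\sin\theta.
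\end{equation}

\smallskip
\textit{Step 3: $S_0>0$ on $]0,2\pi[$.} Let first $\theta\in\,]0,\pi]$, so that $\xi=\theta/4\le\pi/4$. We have $d=\frac{4\sin\xi}{\sqrt{41}}(4-5\tan\frac\xi2)$, $1-\cos\theta=8\sin^2\xi\cos^2\xi$, and $5\tan\frac\xi2=\frac{5\sin\xi}{1+\cos\xi}\le3\sin\xi$. Therefore
\[
\frac{\sqrt{41}\,S_0(\theta)}{16\sin^2\xi}=4-5\tan\tfrac\xi2-3.28\cos^2\xi\ \ge\ 0.72-3\sin\xi+3.28\sin^2\xi>0,
\]
the last polynomial having a negative discriminant.

Let now $\theta\in[\pi,2\pi[$. For $y=1$, the right side of \eqref{E:S2} is positive, by \eqref{E:S3} and $4\sin\beta>k$. For the other end of the chord, $c(\pi)=-1+d(\pi)e^{\ii(\beta-\pi/4)}$ gives
\[
\sqrt{41}\,\langle c(\pi),v(\theta)\rangle=-(10\sqrt2-14)\cos\theta-(10\sqrt2-13)\sin\theta .
\]
In particular $|c(\pi)|<0.2$. For $y=c(\pi)$, the right side of \eqref{E:S2} multiplied by $\sqrt{41}$ is
\[
9.44+(40\sqrt2-49.44)\cos\theta+(40\sqrt2-52)\sin\theta\ \ge\ 9.44-\sqrt{7.2^2+4.6^2}>0.
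\]

\smallskip
\textit{Step 4: $S_\delta\ge0$ for small $\delta>0$.} Since $4\sin\beta>2.4k$, we can fix $\theta_0\in\,]0,1[$ such that for all $\sigma\in[0,\theta_0]$,
\[
4\sin(\beta-\sigma)\ge2.4k,\quad \sin\sigma\ge0.9\sigma,\quad\cos\sigma\ge0.9,\quad k(1-\cos\sigma)\le\min\{0.4,\ \cos\beta\sin\sigma\}.
\]
Let $\delta<\theta_0$. On $[0,\delta]$ we have $S_\delta=0$. On $]\delta,\theta_0]$ we have $\xi=(\theta+\delta)/4$ and $\chi(d(\theta))\ge2.4k(\theta-\delta)$, so \eqref{E:S1} gives
\begin{align*}
S_\delta'(\theta)&=4\sin(\beta-\xi)\sin\xi+\tfrac14\chi(d)\cos\xi-k\sin\theta\\
&\ge 2.16\,k\Big(\frac{\theta+\delta}4+\frac{\theta-\delta}4\Big)-k\theta>0.
\end{align*}
On $[2\pi-\theta_0,2\pi]$, \eqref{E:S3} gives $\langle e^{\ii\theta}-1,v\rangle\ge\cos\beta\,|\sin\theta|$ and, for small $\delta$, $\langle e^{\ii\theta}-c(\pi),v\rangle\ge\sin\beta-0.2>0.4$. Since $\kappa\ge1$, we get $S_\delta\ge0$ on this interval too.

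Finally, as $\delta\to0$, the set $K$ converges in the Hausdorff distance, so the projections onto $K$ converge uniformly on the circle, and $S_\delta\to S_0$ uniformly. By Step 3, $S_\delta>0$ on $[\theta_0,2\pi-\theta_0]$ for small $\delta$. We conclude by Lemma \ref{L:rotate}, with $\delta=2\pi/q$ and $q$ large.
\end{proof}

\subsection{An example with two objectives}

\begin{example}\label{Ex:two}
Let $B$ be a smooth $2\pi$-periodic function with $B'\ge-1$ everywhere and $B'=-1$ on $[0,\pi]$. Let $h\in C_c^\infty(\mathbb C)$ satisfy $h(re^{\ii\theta})=B(\theta)+(r-1)(1+B'(\theta))$ for $r$ near $1$. For $\omega\ge1$, set $f(x)=\frac{\omega^2}2|x|^2+\omega h(x)$. Then
\[
\nabla f(e^{\ii\theta})-\Gamma(\theta)=\omega\,(1+B'(\theta))(1+\ii)e^{\ii\theta}.
\]
This vector vanishes on $[0,\pi]$, and its scalar product with $\Gamma(\theta)$ is $\omega(1+B'(\theta))(\omega^2-\omega)\ge0$. Moreover $\nabla^2f=\omega^2I+O(\omega)$ uniformly on $\mathbb C$. For large $\omega$, Lemma \ref{L:rotate} applies with $q=2$. So, when $\gamma/\sqrt{mL}$ is small, convergence can fail for two $C^\infty$ strongly convex objectives whose condition number is arbitrarily close to $1$.
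\end{example}

\section{Properties of the solutions for $\gamma\ge\frac35\sqrt{mL}$}

In Sections \ref{S:diss} and \ref{S:est} we take $m=\gamma=1$ and $L=\frac{25}9$, and $u$ is a trajectory on whose range the objectives are $L$-smooth. It is not assumed to be bounded. The letter $C$ denotes absolute constants, which may change from line to line. Set
\[
g(t):=-s(u(t)),\qquad N(t):=\|\dot u(t)\|+\|g(t)\|.
\]
Since $\ddot u+\dot u+g=0$, the function $g$ is continuous, and
\begin{equation}\label{E:N}
\|\ddot u\|\le N\le 2\min\{\|g\|,\|\dot u\|\}+\|\ddot u\|.
\end{equation}
By Lemma \ref{L:smooth}, $N$ is locally Lipschitz, with $|\dot N|\le\|\ddot u\|+L\|\dot u\|\le4N$ almost everywhere. Hence
\begin{equation}\label{E:gronwall}
N(t)\le e^{4|t-t'|}N(t')\qquad\text{for all } t,t'\ge0.
\end{equation}
If $N$ vanishes somewhere, then $u$ rests at a minimizer of some $f\in\F$, which is a weak Pareto point, and all that follows is trivial. So we assume $N>0$. For each $\tau\ge0$, we choose $F_\tau\in\F$ such that
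\[
\nabla F_\tau(u(\tau))=g(\tau).
\]
No regularity of $\tau\mapsto F_\tau$ will be needed.

\subsection{A dissipative property with memory}\label{S:diss}

Call \textit{weight} a continuous integrable function $w:\R_+\to\R_+$ such that, for some $R\in\,]0,+\infty]$, $w$ is $C^1$ with $w'<0$ on $[0,R[$, $w=0$ on $[R,+\infty[$, and
\[
J(w):=\int_0^R\frac{w(t)^2}{2|w'(t)|}\,dt<+\infty.
\]
We extend $w$ by zero to negative times, and define
\[
W(t):=\int_t^{+\infty}w,\qquad \psi_w(\omega):=\int_0^{+\infty}w(t)(1-\cos\omega t)\,dt.
\]

\begin{proposition}[Dissipative property]\label{P:diss}
Let $w$ be a weight and $0\le a<T$. Let $G=g$ on $[a,T]$ and $G=0$ elsewhere, and let $\widehat G$ be its unitary Fourier transform. Then
\begin{equation}\label{E:diss}
\int_\R\psi_w(\omega)\|\widehat G(\omega)\|^2d\omega\le LJ(w)\int_a^T\|\ddot u(t)\|^2dt+\int_a^TW(t-a)\|g(t)\|^2dt.
\end{equation}
\end{proposition}

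\begin{proof}
Fix $\tau\in[a,T]$, and set $D(t)=D_{F_\tau}(u(t),u(\tau))$ and $P(t)=\nabla F_\tau(u(t))-g(\tau)$. Then $\dot D=\langle P,\dot u\rangle$, and $\|P\|^2\le2LD$ by Lemma \ref{L:smooth}. Applying \eqref{E:proj} to $F_\tau$ at the point $u(t)$, we find
\[
\langle g(t)-g(\tau),g(t)\rangle\le\langle P,g\rangle=-\dot D-\langle P,\ddot u\rangle\le-\dot D+\sqrt{2LD}\,\|\ddot u\|.
\]
Let $j=w^2/(2|w'|)$ on $[0,R[$, and $j=0$ elsewhere. For $0<t-\tau<R$, with $w,w',j$ evaluated at $t-\tau$, it follows that
\[
w\,\langle g(t)-g(\tau),g(t)\rangle\le-\frac d{dt}(wD)-|w'|D+w\sqrt{2LD}\,\|\ddot u\|\le-\frac d{dt}(wD)+Lj\,\|\ddot u\|^2.
\]
Since $D(\tau)=0$ and $wD\ge0$, integration in $t$ gives
\[
\int_\tau^Tw(t-\tau)\langle g(t)-g(\tau),g(t)\rangle\,dt\le L\int_\tau^Tj(t-\tau)\|\ddot u(t)\|^2dt.
\]
This inequality no longer involves $F_\tau$, and we integrate it over $\tau\in[a,T]$. By Fubini's theorem, the right side is at most $LJ(w)\int_a^T\|\ddot u\|^2$, and the left side becomes
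\[
W(0)\|G\|_{L^2}^2-\langle w*G,G\rangle_{L^2}-\int_a^TW(t-a)\|g(t)\|^2dt.
\]
By Plancherel's theorem, the first two terms add up to $\int_\R\psi_w\|\widehat G\|^2$.
\end{proof}

\subsection{Energy estimates}\label{S:est}

For $\lambda>0$, consider the weight $w_\lambda(t)=\lambda e^{-\lambda t}$. It satisfies $J(w_\lambda)=\frac1{2\lambda}$, $W(t)=e^{-\lambda t}$ and $\psi_{w_\lambda}(\omega)=\frac{\omega^2}{\lambda^2+\omega^2}$. With $a,T,G$ as above, let $b_\lambda=w_\lambda*G$. Then $b_\lambda(a)=0$, $\dot b_\lambda=\lambda(G-b_\lambda)$, and
\begin{equation}\label{E:filter}
\|G-b_\lambda\|_{L^2(\R)}^2=\int_\R\frac{\omega^2}{\lambda^2+\omega^2}\|\widehat G(\omega)\|^2d\omega.
\end{equation}
The next proposition is the only place where the value $\frac{25}9$ matters.

\begin{proposition}[Energy estimates]\label{P:energy}
For all $0\le a<T$ and $\lambda>0$,
\begin{enumerate}
\item[(i)] $\int_a^{+\infty}\|\ddot u\|^2\le CN(a)^2$;
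\item[(ii)] $N(T)\le CN(a)$;
\item[(iii)] $\int_a^T\|g-b_\lambda\|^2\le CN(a)^2/\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X=\|G-b_1\|_{L^2(\R)}$. On $[a,T]$ we have $\frac d{dt}(\dot u+b_1)=-(\dot u+b_1)$, so
\begin{equation}\label{E:b1}
\dot u=-b_1+e^{-(t-a)}\dot u(a),\qquad \ddot u=-(g-b_1)-e^{-(t-a)}\dot u(a).
\end{equation}
Thus $\|\ddot u\|_{L^2(a,T)}\le X+N(a)$. Lemma \ref{L:weight} in the Appendix provides a fixed weight $w$, with compact support, such that
\[
LJ(w)\le2.618\qquad\text{and}\qquad\psi_w(\omega)\ge2.62\,\frac{\omega^2}{1+\omega^2}.
\]
For this weight, the last term of \eqref{E:diss} is at most $CN(a)^2$, by \eqref{E:gronwall}. So \eqref{E:diss} and \eqref{E:filter} give
\[
2.62\,X^2\le2.618\,(X+N(a))^2+CN(a)^2,
\]
whence $X\le CN(a)$. As $T$ is arbitrary, (i) follows.

For $t>T$ we have $G(t)-b_1(t)=-e^{-(t-T)}b_1(T)$, so $\|b_1(T)\|^2\le2X^2$. By \eqref{E:b1}, $\|\dot u(T)\|\le CN(a)$, and this holds for every $T>a$. Together with \eqref{E:gronwall}, \eqref{E:N} and (i), it yields
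\[
N(T)^2\le e^8\int_T^{T+1}N^2\le CN(a)^2,
\]
which is (ii). For (iii), apply \eqref{E:diss} to $w_\lambda$, and use \eqref{E:filter}, (i) and (ii).
\end{proof}

We now show that the objectives decrease up to a controlled error. Given $a\ge0$, define the \textit{halving times}
\[
a_k:=\inf\{t\ge a\ :\ N(t)=2^{-k}N(a)\}\in[a,+\infty],\qquad k\ge0.
\]
Then $a_0=a$, and $N\ge\frac12N(a_k)$ on $[a_k,a_{k+1}[$ whenever $a_k$ is finite. Since $N$ is continuous and positive, $a_k\to+\infty$. We also write
\[
\rho(a,T):=\max_{a\le t\le T}\|u(t)-u(a)\|.
\]

\begin{proposition}[Approximate descent]\label{P:descent}
Let $f\in\F$ and $0\le a\le T$, and set $\eta=N(a)+\|\nabla f(u(a))\|$. Then
\begin{equation}\label{E:descent}
f(u(T))-f(u(a))+\frac12\int_a^T\|g\|^2\le CN(a)\Big(\eta+\sqrt{\eta\,\rho(a,T)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $p(t)=\nabla f(u(t))$ and $M=N(a)+\max_{[a,T]}\|p\|$. The map $p$ is locally Lipschitz, with $\|\dot p\|\le L\|\dot u\|\le L(\|g\|+\|\ddot u\|)$ almost everywhere.

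Consider an interval $I=[a_k,t']\subset[a,T]$ with $a_k<t'\le a_{k+1}$. Take $\lambda=N(a_k)/M\le1$, and let $b=b_\lambda$ be constructed on $I$ in place of $[a,T]$. On $I$, \eqref{E:N} gives
\[
\lambda\|p\|\le N(a_k)\le2N\le4\|g\|+2\|\ddot u\|.
\]
Using \eqref{E:proj} and $\dot u+b=-(g-b)-\ddot u$, we obtain almost everywhere on $I$
\begin{align*}
\frac d{dt}\big[f(u)+\langle p,\dot u+b\rangle\big]
&=-\langle p,g\rangle+\lambda\langle p,g-b\rangle+\langle\dot p,\dot u+b\rangle\\
&\le-\|g\|^2+C\big(\|g\|+\|\ddot u\|\big)\big(\|g-b\|+\|\ddot u\|\big)\\
&\le-\tfrac12\|g\|^2+C\big(\|g-b\|^2+\|\ddot u\|^2\big).
\end{align*}
By Proposition \ref{P:energy}, the integral of the last term over $I$ is at most $CN(a_k)^2/\lambda=CMN(a_k)$. Since $\|b\|\le\max_I\|g\|$, the same proposition gives $|\langle p,\dot u+b\rangle|\le CMN(a_k)$ on $I$. Hence
\[
f(u(t'))-f(u(a_k))+\frac12\int_I\|g\|^2\le C\,2^{-k}MN(a).
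\]
Summing over $k$, we get
\begin{equation}\label{E:descentM}
f(u(t))-f(u(a))+\frac12\int_a^t\|g\|^2\le CMN(a)\qquad\text{for all }t\in[a,T].
\end{equation}
It remains to bound $M$. By \eqref{E:smooth} and \eqref{E:descentM}, for $t\in[a,T]$,
\[
\|p(t)-p(a)\|^2\le2LD_f(u(t),u(a))\le C\big(M\eta+\eta\,\rho(a,T)\big).
\]
So $M^2\le C(\eta^2+M\eta+\eta\,\rho(a,T))$, which implies $M\le C(\eta+\sqrt{\eta\,\rho(a,T)})$.
\end{proof}

For $f=F_a$ we have $\eta\le2N(a)$, and \eqref{E:descent} becomes
\begin{multline}\label{E:key}
D_{F_a}(u(T),u(a))+\langle g(a),u(T)-u(a)\rangle+\frac12\int_a^T\|g\|^2\\
\le CN(a)^{3/2}\big(N(a)+\rho(a,T)\big)^{1/2}.
\end{multline}
The exponent $\frac32$, being larger than $1$, will make this error integrable with respect to $a$.

\begin{proposition}[Decay of the residual]\label{P:decay}
Let $r(T):=N(0)+\diam u([0,T])$.
\begin{enumerate}
\item[(i)] If $N\ge\frac12N(a)$ on $[a,T]$, then $T-a\le C\big(1+\rho(a,T)/N(a)\big)$.
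\item[(ii)] For all $T>0$, $N(T)\le Cr(T)/T$ and $\int_0^TN^{3/2}\le CN(0)^{1/2}r(T)$.
\item[(iii)] For all $T>0$, $r(T)\le C\big(N(0)+\|u(T)-u(0)\|\big)$ and $\int_0^Tt\|g(t)\|^2dt\le Cr(T)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{E:key} and the Cauchy--Schwarz inequality, $\int_a^T\|g\|^2\le CN(a)(N(a)+\rho(a,T))$. With \eqref{E:N} and Proposition \ref{P:energy}(i), this gives
\[
\tfrac14(T-a)N(a)^2\le\int_a^TN^2\le CN(a)\big(N(a)+\rho(a,T)\big).
\]

(ii) Consider the halving times from $a=0$, and let $k$ be such that $a_k\le T<a_{k+1}$. By (i), for $l\le k$ the interval $[a_l,\min\{a_{l+1},T\}]$ has length at most $C2^lr(T)/N(0)$. So $T\le C2^kr(T)/N(0)$, and
\[
N(T)\le CN(a_k)=C2^{-k}N(0)\le Cr(T)/T.
\]
Since $r$ is nondecreasing, $N(t)\le C\min\{N(0),r(T)/t\}$ on $]0,T]$. The second estimate follows by integration.

(iii) Let $z=u+\dot u$, so that $\dot z=-g$. For every $x\in\H$,
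\begin{equation}\label{E:z}
\frac d{dt}\|z(t)-x\|^2\le2\langle g(t),x-u(t)\rangle+2N(t)^2.
\end{equation}
Take $x=u(T)$ and $t\le T$, and use \eqref{E:key} with $a=t$. Since $N(t)+\rho(t,T)\le Cr(T)$, we get
\[
\frac d{dt}\|z(t)-u(T)\|^2+\int_t^T\|g\|^2\le Cr(T)^{1/2}N(t)^{3/2}.
\]
By (ii), it follows that for all $t\in[0,T]$
\begin{equation}\label{E:fejer}
\|z(t)-u(T)\|^2+\int_0^t\Big(\int_\tau^T\|g\|^2\Big)d\tau\le\|z(0)-u(T)\|^2+CN(0)^{1/2}r(T)^{3/2}.
\end{equation}
For $t=T$, this gives the bound on $\int_0^Tt\|g\|^2$. Moreover $\|z-u\|\le CN(0)$, so \eqref{E:fejer} implies
\[
r(T)\le N(0)+2\max_{[0,T]}\|u-u(T)\|\le C\big(N(0)+\|u(T)-u(0)\|+N(0)^{1/4}r(T)^{3/4}\big).
\]
By Young's inequality, the last term can be absorbed in the left side.
\end{proof}

\subsection{Convergence of the trajectories}

We come back to arbitrary $m,\gamma>0$, and state our main result.

\begin{theorem}\label{T:main}
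Let the objectives be convex, and let $u$ be a trajectory of {\rm(IMOG)}. Suppose that the gradients $\nabla f_i$ are $L$-Lipschitz or, more generally, that the objectives are $L$-smooth on the range of $u$. Suppose that
\[
\gamma\ge\tfrac35\sqrt{mL}.
\]
\begin{enumerate}
\item[(i)] Either $\|u(t)\|\to+\infty$, or $u(t)$ converges weakly to a weak Pareto point.
\item[(ii)] In both cases there holds, with an absolute constant $C$ and for all $t>0$,
\[
\gamma\|\dot u(t)\|+\|s(u(t))\|\le\frac Ct\Big(\gamma\|u(t)-u(0)\|+m\|\dot u(0)\|+\frac m\gamma\|s(u(0))\|\Big).
\]
\item[(iii)] In the second case, each $f_i(u(t))$ has a finite limit, and $\|\dot u(t)\|+\|s(u(t))\|=o(1/t)$.
\item[(iv)] If $\max_if_i$ is coercive, then the second case occurs, and $\mathcal M(u(t))=o(1/t)$.
\end{enumerate}
\end{theorem}

The alternative comes from Proposition \ref{P:decay}(iii), which prevents the trajectory from going far away and then returning. For the convergence we use Opial's lemma \cite{Op}, as in \cite{Al,AG}, with \eqref{E:key} replacing the monotonicity of the energies.

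\begin{lemma}[Opial]\label{L:opial}
Let $u:[0,+\infty[\,\to\H$ be bounded. Suppose that $\lim_{t\to+\infty}\|u(t)-x\|$ exists for every weak sequential cluster point $x$ of $u$ at infinity. Then $u(t)$ converges weakly.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:main}]
By Remark \ref{R:scaling}, and since \eqref{E:smooth} is preserved when $L$ increases, we can assume $m=\gamma=1$ and $L=\frac{25}9$. Proposition \ref{P:decay} gives $N(t)\le C(N(0)+\|u(t)-u(0)\|)/t$, which is (ii) in the original variables.

We prove (i). Suppose that $\|u(t)\|$ does not tend to $+\infty$. By Proposition \ref{P:decay}(iii), the nondecreasing function $r$ is bounded along a sequence tending to $+\infty$. So $\bar r:=\sup r$ is finite, and $u$ is bounded. By Proposition \ref{P:decay}(ii), $N(t)=O(1/t)$. Let $x$ be the weak limit of a sequence $u(T_n)$ with $T_n\to+\infty$. Taking $T=T_n$ in \eqref{E:key}, dropping the two nonnegative terms and passing to the limit, we obtain
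\[
\langle g(t),x-u(t)\rangle\le C\bar r^{1/2}N(t)^{3/2}\qquad\text{for all }t\ge0.
\]
By \eqref{E:z}, the derivative of $\|z-x\|^2$ is bounded above by an integrable function, so $\|z(t)-x\|$ has a limit. Since $\dot u(t)\to0$, so does $\|u(t)-x\|$. By Lemma \ref{L:opial}, $u(t)$ converges weakly to some $u_\infty$. For all $y\in\H$, convexity gives
\begin{equation}\label{E:merit}
\min_i\big(f_i(u(t))-f_i(y)\big)\le F_t(u(t))-F_t(y)\le\|g(t)\|\,\|u(t)-y\|.
\end{equation}
The right side tends to zero, and $\min_i(f_i(\cdot)-f_i(y))$ is weakly lower semicontinuous. Hence $\min_i(f_i(u_\infty)-f_i(y))\le0$ for all $y$, and $u_\infty$ is a weak Pareto point.

We prove (iii). The gradients are bounded along $u$, so \eqref{E:descent} gives $f_i(u(T))\le f_i(u(a))+O(N(a))$, uniformly in $T\ge a$. Thus $\limsup f_i(u(t))\le\liminf f_i(u(t))$. The limit is finite, by this bound and because $f_i$ has a continuous affine minorant. Next, Proposition \ref{P:energy}(i) gives
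\[
\int_0^{+\infty}t\|\ddot u(t)\|^2dt=\int_0^{+\infty}\Big(\int_a^{+\infty}\|\ddot u\|^2\Big)da\le C\int_0^{+\infty}N^2<+\infty.
\]
With Proposition \ref{P:decay}(iii) and \eqref{E:N}, this shows that $\int_0^{+\infty}tN(t)^2dt<+\infty$. By Proposition \ref{P:energy}(ii),
\[
t^2N(t)^2\le C\int_{t/2}^t\tau N(\tau)^2d\tau\longrightarrow0.
\]

We prove (iv). By \eqref{E:descent} with $a=0$ and Proposition \ref{P:decay}(iii), there is a constant $A$ such that
\[
\max_if_i(u(T))\le A\big(1+\|u(T)\|^{1/2}\big)\qquad\text{for all }T\ge0.
\]
A continuous convex coercive function grows at least linearly, so $u$ is bounded. In the supremum defining $\mathcal M(u(t))$, only the points $y$ with $f_i(y)\le f_i(u(t))$ for all $i$ matter. They lie in a bounded set independent of $t$, so \eqref{E:merit} and (iii) give $\mathcal M(u(t))=o(1/t)$.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{T:main}, suppose that the objectives are strongly convex. Then $u(t)$ converges in norm, at an exponential rate, to a Pareto optimum.
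\end{corollary}

\begin{proof}
We keep the normalization above. For some $\mu>0$, $D_{F_a}(x,y)\ge\mu\|x-y\|^2$ for all $a,x,y$. So \eqref{E:key} gives $\mu\rho(a,T)^2\le CN(a)(N(a)+\rho(a,T))$, and hence $\rho(a,T)\le C_\mu N(a)$ for all $T\ge a$. By Proposition \ref{P:decay}(i), the gaps between consecutive halving times are bounded, and by Proposition \ref{P:energy}(ii), $N$ decays exponentially. The bound on $\rho$ then gives the convergence and its rate. For strictly convex objectives, a weak Pareto point is a Pareto optimum.
\end{proof}

\begin{remark}
By Lemma \ref{L:smooth}, $L$-smoothness on $\H$ is equivalent to the $L$-Lipschitz continuity of the gradients. On a single trajectory, it is a stronger requirement than the Lipschitz bound appearing in (HP). However, in the setting of \cite{AG}, conclusion (i) also holds under (HP) alone.

To see this, take $m=\gamma=1$. By \cite[Proposition 4.2]{AG}, there is $\eps>0$ such that, for all $f\in\F$, the energy $\E_f=f(u)+\frac d{dt}f(u)+\|\dot u\|^2$ satisfies $\E_f'\le-\eps N^2$ almost everywhere. Suppose that $\|u(t)\|\not\to+\infty$, and let $x$ be a weak sequential cluster point of $u$. Then $f(u(t))\not\to-\infty$, so $\E_f$ is bounded below, and $N\in L^2$. For $T\ge t$, Gronwall's lemma gives
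\[
F_t(u(T))\le\max\{F_t(u(t)),\E_{F_t}(t)\}\le F_t(u(t))+N(t)^2.
\]
By convexity, $\langle g(t),x-u(t)\rangle\le N(t)^2$. So $z$ is bounded by \eqref{E:z}. Then $u$ is bounded because $\dot u=z-u$, and \cite[Theorem 4.7]{AG} applies.
\end{remark}

\section{Conclusion}

For convex objectives with $L$-Lipschitz gradients, (IMOG) needs a friction of order $\sqrt{mL}$, unlike the heavy ball with one objective. It needs strictly less than a general cocoercive field: the critical value of $\gamma/\sqrt{mL}$ lies between $\frac12$ and $\frac35$. From $\frac35$ on, every trajectory which does not tend to infinity converges weakly, with a residual in $o(1/t)$.

The exact critical value remains open, as does its dependence on the number of objectives. The friction condition enters our proof only through the estimate $X\le CN(a)$ in Proposition \ref{P:energy}. Any proof of this estimate for a smaller friction would therefore extend all of Theorem \ref{T:main}.

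\appendix
\section{}

We construct here the weight used in Proposition \ref{P:energy}.

\begin{lemma}\label{L:weight}
There is a weight $w$ with compact support such that $\frac{25}9J(w)\le2.618$, and $\psi_w(\omega)\ge2.62\,\frac{\omega^2}{1+\omega^2}$ for all $\omega\in\R$.
\end{lemma}

\begin{proof}
Let $\nu=\sqrt{5/6}$, and consider first the unbounded function
\[
w_*(t)=\frac1{\sinh\nu t}=2\sum_{n\ \mathrm{odd}}e^{-n\nu t},\qquad t>0,
\]
where $n$ runs over the positive odd integers. We have
\[
J(w_*)=\frac1{2\nu}\int_0^{+\infty}\frac{dt}{\cosh\nu t}=\frac\pi{4\nu^2},\qquad\text{so}\qquad\frac{25}9J(w_*)=\frac{5\pi}6<2.618.
\]
For $\omega>0$, put $Y=\omega^2/\nu^2$. Termwise integration gives
\begin{equation}\label{E:sigma}
\sigma_*(\omega):=\frac{1+\omega^2}{\omega^2}\,\psi_{w_*}(\omega)=\frac2\nu\sum_{n\ \mathrm{odd}}\frac{Y+1.2}{n(n^2+Y)}.
\end{equation}
For $n\ge3$ we have $\frac1{n(n^2+Y)}\ge\frac9{n^3(9+Y)}$. Also $9\sum_{n\ge3,\ n\ \mathrm{odd}}n^{-3}=9(\frac78\zeta(3)-1)>0.46$, because $\zeta(3)>1.202$. So, for all $Y\ge0$, the sum in \eqref{E:sigma} is at least
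\[
1+\frac{0.2}{Y+1}+0.46\,\frac{Y+1.2}{Y+9}=1.197+\frac{0.263\,Y^2-0.758\,Y+0.579}{(Y+1)(Y+9)}>1.197,
\]
the numerator having a negative discriminant. Hence $\sigma_*\ge2.394\sqrt{1.2}>2.622$.

For small $\eps>0$, let $w^\eps(t)=\max\{w_*(t+\eps)-\eps,0\}$. This is a weight with compact support, $J(w^\eps)\le J(w_*)$, and $w^\eps$ increases to $w_*$ as $\eps\downarrow0$. The function $\sigma_\eps(\omega)=(1+\omega^{-2})\psi_{w^\eps}(\omega)$ extends continuously to the compact interval $[0,+\infty]$, with
\[
\sigma_\eps(0)=\frac12\int_0^{+\infty}t^2w^\eps(t)\,dt,\qquad\sigma_\eps(+\infty)=\int_0^{+\infty}w^\eps(t)\,dt,
\]
by dominated convergence and the Riemann--Lebesgue lemma. As $\eps\downarrow0$, $\sigma_\eps(\omega)$ increases to the right side of \eqref{E:sigma} for each $\omega\in[0,+\infty[$, and $\sigma_\eps(+\infty)$ increases to $+\infty$. The open sets $\{\sigma_\eps>2.62\}$ therefore increase and cover $[0,+\infty]$. By compactness, one of them is the whole interval. Since $\psi_{w^\eps}$ is even, the corresponding $w^\eps$ has the required properties.
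\end{proof}

\end{document}
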